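# Exact minimax oracle inequalities for model selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle inequalities for choosing one of $p$ estimators from $n$ test observations rest on a margin condition and a tail condition. We find the smallest remainder that any selection rule can guarantee, including its constant, as $p\to\infty$ and $(\log p)/n\to0$. The result covers every concave variance bound and every size of the approximation error. The remainder has a Gaussian form under light tails and a Poisson form under heavy tails. When the target is a candidate and the tails are light, empirical risk minimization needs twice as many observations as the best rule. Under heavy tails it loses an unbounded factor, whereas the best rule needs at most 16.2% more observations to dispense with the tail condition altogether.

## 1. Introduction

Suppose that $p$ estimators have been fitted on a training set, and that one of them is to be chosen using an independent test sample $Z_1,\dots,Z_n$. The usual choice is the one with the smallest test loss. Mitchell and van de Geer [14] bound the excess risk of this empirical risk minimizer (ERM) in terms of the approximation error, the margin behavior, and the tails of the envelope of the losses. In this note we ask for the best oracle inequality that *any* selection rule can satisfy in the same three terms. In particular, we ask what the tail condition is worth to the best rule.

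The rates are well studied. For classification under the margin condition of [16], Lecué [11] obtains the optimal order of the remainder, with different constants in the upper and lower bounds. The closest result with small constants that we know is due to Audibert [1, Theorem 3.1]. His randomized rule needs no bound on the losses. When the target is a candidate and the margin condition holds for second moments, it gives the constant 2 in the table below. Regret rates for heavy-tailed experts are given in [15] and [17]. Exact constants are known for bounded losses without a margin condition, see [5] and [10]. We know of no earlier determination of the constant under the conditions of [14].

Several of our tools are borrowed. The weights belong to the family of second-order sequential rules of [1], [6], [9] and [18], and their update resembles Catoni's influence function [4]. The inequality behind them contains one of Delyon [8], and a related family appears in [2]. We also use median-of-means comparisons as in [12] and [13]. Lower bounds built from rare large losses occur in [17]. What is new is the exact matching of the two sides, in which the unobserved target plays an essential part.

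### 1.1. Notation

We condition on the training set, and take $Z_1,\dots,Z_n$ to be i.i.d. with law $P$ and empirical measure $P_n$. The candidate losses $\gamma_1,\dots,\gamma_p$, $p\ge2$, belong to a class $\mathbf\Gamma$ of integrable functions. The target $\gamma_0$ minimizes $P\gamma$ over $\mathbf\Gamma$ and is unknown. Put
$$\mathcal E_j:=P(\gamma_j-\gamma_0),\qquad \mathcal E_*:=\min_{1\le j\le p}\mathcal E_j,\qquad \ell:=\frac{\log p}{n},$$
and let $*$ be an index attaining the minimum. We write $\gamma^c:=\gamma-P\gamma$ and $\sigma^2(\gamma):=P(\gamma^c)^2$.

A *selector* is a possibly randomized rule that picks an index $\tilde j$ using the sample and the candidates. The symbols $\mathbf P$, $\mathbf E$ and $\|\cdot\|_m$ refer to both the sample and the randomization. ERM picks a minimizer of $P_n\gamma_j$.

All limits are taken as $n\to\infty$, with $p\to\infty$ and $\ell\to0$. We write $\sim$ when a ratio tends to one.

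### 1.2. Goal

We look for the smallest remainder $D$ for which some selector guarantees
$$\mathbf E\,\mathcal E_{\tilde j}\le\mathcal E_*+(1+o(1))D .$$
For instance, suppose that $\mathcal E_*=0$, that $\sigma^2(\gamma_j-\gamma_0)\le C^2\mathcal E_j^{1/\kappa}$ with $\kappa\ge1$, and that the envelope has power tails of order $s$. The worst-case risk then turns out to be asymptotic to $(\Lambda C^2\ell)^{\kappa/(2\kappa-1)}$, with the following values of $\Lambda$.

| | best selector | ERM |
|---|---|---|
| $s(\kappa-1)>2\kappa-1$ | $1$ | $2$ |
| $s(\kappa-1)<2\kappa-1$ | $1.1159\ldots$ | unbounded |

The constant in the second row is
$$\max_{x>0}\frac{(x-1)^2}{(x+1)(x\log x-x+1)} .$$
When $\mathcal E_*>0$, the constants of the best selector become explicit functions of a variance ratio.

### 1.3. Organization of the paper

Section 2 introduces these functions and the basic inequality. Section 3 states the margin and tail conditions. Sections 4 and 5 give the cases with closed formulas, with examples from regression and classification. Section 6 contains the selector and the general theorems. All proofs are collected in Section 7.

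## 2. A second-order inequality

For $x>0$, let
$$\psi(x):=x\log x-x+1,\qquad h(x):=\frac{\psi(x)}{(x-1)^2}=\int_0^1\frac{1-t}{1-t+tx}\,dt,$$
$$\rho_{\rm P}(x):=\frac{(x+1)\log x-2(x-1)}{x^2-1-2x\log x},$$
with $h(1)=\rho_{\rm P}(1)=1/2$.

**Definition 2.1.** *A pair for $\theta\in[0,1]$ is a point $(x,\rho)\in(0,\infty)\times[0,1]$ with*
$$\theta=\frac{x(1-\rho)^2}{1+x\rho^2}. \tag{1}$$
*It is Gaussian if $x=1$, and Poisson if $\rho=\rho_{\rm P}(x)$. With a pair we associate*
$$\Lambda(\theta):=\frac1{(1+x\rho^2)h(x)},\qquad A_0:=\frac1{4(1+x\rho)h(x)} .$$
*We write $\Lambda_{\rm G}$ and $\Lambda_{\rm P}$ for the two kinds of pair.*

In the least favourable problems, the loss of the best candidate jumps $x$ times as often as the others, and the target shares a fraction $\rho$ of each jump. From (1),
$$4A_0\Big(1+\frac{\rho}{1-\rho}\,\theta\Big)=\Lambda(\theta). \tag{2}$$
Here and below, a term with the factor $\rho/(1-\rho)$ is omitted when $\rho=1$, that is, when $\theta=0$.

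**Lemma 2.1.** *Each $\theta\in[0,1]$ has exactly one pair of each kind, and*
$$\Lambda_{\rm G}(\theta)=1+\sqrt{\theta(2-\theta)} .$$
*For both kinds, $u\Lambda(v/u)$ is continuous, concave, and nondecreasing in each variable on $\{0\le v\le u,\ u>0\}$. The ratio $\Lambda_{\rm P}/\Lambda_{\rm G}$ decreases on $[0,1/5]$ and increases on $[1/5,1]$.*

Solving (1) gives the following values, rounded at the two endpoints.

| $\theta$ | Poisson $x$ | $\Lambda_{\rm P}$ | $\Lambda_{\rm G}$ |
|---|---|---|---|
| $0$ | $0.2234$ | $1.1159$ | $1$ |
| $1/5$ | $1$ | $8/5$ | $8/5$ |
| $1$ | $2.567$ | $2.3231$ | $2$ |

Consequently,
$$1\le\Lambda_{\rm G}\le\Lambda_{\rm P}\le1.162\,\Lambda_{\rm G}. \tag{3}$$

For $A>1/4$, put $\phi_A(u):=\log(1+u+Au^2)$.

**Lemma 2.2.** *Gaussian and Poisson pairs have $1/4\le A_0\le0.6$.*

*(i) For a Poisson pair, $A_0>1/4$, and for all $A\ge A_0$,*
$$\phi_A(u)\ge u-\rho Au^2,\qquad u\in\mathbf R .$$

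*(ii) For each $\varepsilon>0$ there is a constant $c$ such that, for every Gaussian pair and $A_0+\varepsilon\le A\le1$,*
$$\phi_A(u)\ge u-\rho Au^2-c|u|\,1\{|u|>1/c\},\qquad u\in\mathbf R .$$

At $\theta=1/5$, part (i) is Delyon's inequality $e^{u-u^2/6}\le1+u+u^2/3$.

## 3. Margin and tail behavior

Fix $s>1$. Let $a\ge0$ and $M\in(0,\infty]$. Let $V:[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing and not identically zero. We allow $a$, $M$ and $V$ to depend on $n$.

**Definition 3.1.** *The class $\mathcal M$ consists of all selection problems with $\mathcal E_*\le a$ that satisfy the margin condition*
$$\sigma^2(\gamma_j-\gamma_0)\le V(\mathcal E_j),\qquad j=1,\dots,p, \tag{4}$$
*and whose envelope $\Gamma:=\max_j|\gamma_j^c-\gamma_*^c|$ satisfies*
$$P(\Gamma>K)\le(M/K)^s,\qquad K>0. \tag{5}$$

For $V(r)=C^2r^{1/\kappa}$ these are the conditions of [14, Theorem 7.1(i)]. The choice $M=\infty$ imposes no tail condition. The minimax remainder is
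$$\mathcal R:=\inf_{\tilde j}\sup_{\mathcal M}\big(\mathbf E\,\mathcal E_{\tilde j}-\mathcal E_*\big),$$
and $\mathcal R_{\rm ERM}$ denotes the same supremum for ERM.

**Definition 3.2.** *Put $\Lambda_{\rm E}\equiv2$. For $\Lambda=\Lambda_{\rm G},\Lambda_{\rm P},\Lambda_{\rm E}$, let $D_{\rm G},D_{\rm P},D_{\rm E}$ be the respective positive solutions of*
$$D^2=\ell\;V(a+D)\;\Lambda\!\left(\frac{V(a)}{V(a+D)}\right). \tag{6}$$

By Lemma 2.1, the right side of (6) is a positive concave function of $D>0$, so its ratio to $D$ is nonincreasing. Hence the solution exists and is unique. For the same reason, $\Lambda\le\Lambda'\le c\Lambda$ implies $D\le D'\le cD$. The three remainders are thus of the same order.

**Definition 3.3.** *The tails are heavy if $D_{\rm G}\ll M\ell^{1-1/s}$. They are light if $M\ell^{1-1/s}\ll D_{\rm G}\ll M\ell^{1/2}$.*

The dividing quantity $M\ell^{1-1/s}$ is the power tail term in the bound for ERM in [14, Lemma 5.1]. The requirement $D_{\rm G}\ll M\ell^{1/2}$ says that $V(a+D_{\rm G})\ll M^2$, so that (5) does not itself restrict the relevant variances.

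## 4. Quadratic margin

**Corollary 4.1.** *If $V(r)=C^2r$ and the tails are light, then*
$$\mathcal R\sim C\sqrt{2a\ell}+C^2\ell,\qquad \mathcal R_{\rm ERM}\sim C\sqrt{2a\ell+C^2\ell^2}+C^2\ell .$$

*Proof.* These expressions solve (6), so Theorem 6.2(ii) applies. □

Without its tail term, the remainder in [14, Lemma 4.1] is asymptotic to $2C\sqrt{2a\ell}+2C^2\ell$ when $\mathcal E_*=a$. The optimal remainder is exactly half of this, for every $a$.

**Example 4.1.** *(Regression)* Let $Y=f_0(X)+W$, with $W$ standard normal and independent of $X$, and use quadratic loss. Consider all designs and candidates with $\|f_j-f_0\|_\infty\le\ell^{1/4}$ and $\mathcal E_*\le a$, where $a=o(\sqrt\ell)$. Over these problems alone, the minimax remainder for selectors is asymptotic to $2\sqrt{2a\ell}+4\ell$.

## 5. General margin, no approximation error

**Corollary 5.1.** *Let $a=0$ and $V(r)=C^2r^{1/\kappa}$, with $C$, $\kappa\ge1$ and $M<\infty$ fixed. Then $\mathcal R$ and $\mathcal R_{\rm ERM}$ behave as in the table of Section 1.2.*

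*Proof.* Equation (6) gives $D=(\Lambda(0)C^2\ell)^{\kappa/(2\kappa-1)}$. Compare the exponent with $1-1/s$ and apply Theorem 6.2. □

**Example 5.1.** *(Classification)* Use 0/1 loss, and fix $C$ and $\kappa>1$. Consider all problems in which the Bayes rule $f_0$ is a candidate and each candidate satisfies $P(f_j\ne f_0)\le C^2\mathcal E_j^{1/\kappa}$. Over these problems alone, the minimax excess risk of selectors is asymptotic to
$$\Big(\frac{C^2\log p}{n}\Big)^{\kappa/(2\kappa-1)} .$$

## 6. General margin and tails

### 6.1. The selector

**Weights.** Take a nonempty set $S$ of indices, parameters $\eta>0$ and $A>1/4$, and observations $Z_1,\dots,Z_{n'}$. Start from the uniform distribution $w_1$ on $S$, and put
$$\bar\gamma_t:=\sum_jw_{tj}\gamma_j,\qquad u_{tj}:=\eta(\bar\gamma_t-\gamma_j)(Z_t),\qquad w_{t+1,j}:=w_{tj}\,\frac{1+u_{tj}+Au_{tj}^2}{1+A\sum_iw_{ti}u_{ti}^2}. \tag{7}$$
These are probability vectors because $\sum_jw_{tj}u_{tj}=0$. Let $\bar w$ be the average of $w_1,\dots,w_{n'}$.

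With known parameters and an uncentered margin condition, one draw from $\bar w$ gives a finite-sample bound.

**Lemma 6.1.** *Suppose that $\mathcal E_*\le a$ and $P(\gamma_j-\gamma_0)^2\le V(\mathcal E_j)$ for all $j$. Run (7) on all candidates and the whole sample. Use $\eta=2\ell/D_{\rm P}$ and the value $A=A_0$ of the Poisson pair for $V(a)/V(a+D_{\rm P})$. Then, for all $n$ and $p$, an index $\tilde j$ drawn from $\bar w$ satisfies*
$$\mathbf E\,\mathcal E_{\tilde j}\le\mathcal E_*+D_{\rm P}.$$

Two further steps allow for the centered condition (4) and for unknown parameters. They also make the bound hold with high probability.

**Scores.** Take a list $I$ of $N$ indices and $\lfloor\varepsilon n\rfloor$ observations. Let $b$ be the least odd integer with $b\ge3\log_2N$, and form $b$ disjoint blocks of size $k:=\lfloor\varepsilon n/b\rfloor$. Let $\mu_{ji}$ be the median of the block means of $\gamma_j-\gamma_i$. The score of $j\in I$ is $T_j:=\max_{i\in I}\mu_{ji}\ge0$.

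**The full rule.** Fix $0<\varepsilon\le1/100$ and a range $0<g_-\le g_+$ with $\log\log(3g_+/g_-)=o(\log p)$. Split the sample into three parts, the first and last of size $\lfloor\varepsilon n\rfloor$.

1. On the first part, score all candidates. Let $j_1$ have the least score, and put $S_g:=\{j:T_j\le T_{j_1}+100g/\varepsilon\}$.
2. Let $g$ range over the numbers $g_-(1+\varepsilon)^i\le(1+\varepsilon)g_+$, $i\ge0$. Let $A$ range over the numbers $1/4+i\varepsilon\le1$, $i\ge1$. For each $(g,A)$, run (7) on the second part with $S=S_g$ and $\eta=2\ell/g$, and draw $\lceil\log p\rceil$ indices independently from $\bar w$.
3. On the third part, score the list made up of $j_1$ and all the draws. Let $\tilde j$ have the least score.

### 6.2. Main results

**Theorem 6.1.** *Let $D=D_{\rm P}$ with $M$ arbitrary, or let $D=D_{\rm G}$ with $M\ell^{1-1/s}\ll D_{\rm G}$. If $D\in[g_-,g_+]$, then for every fixed $m\ge1$ the rule above satisfies*
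$$\sup_{\mathcal M}\Big\|\big(\mathcal E_{\tilde j}-\mathcal E_*-(1+15\varepsilon)D\big)_+\Big\|_m=o(D).$$

Apart from the range, the rule uses no knowledge of $V$, $a$, $M$ or $s$. If $\log\log n=o(\log p)$, the range $[n^{-2},n^2]$ serves for every fixed $V$ and bounded $a$.

**Theorem 6.2.**

*(i) If the tails are heavy, then $\mathcal R\sim D_{\rm P}$ and $\mathcal R_{\rm ERM}/\mathcal R\to\infty$.*

*(ii) If the tails are light, then $\mathcal R\sim D_{\rm G}$ and $\mathcal R_{\rm ERM}\sim D_{\rm E}$.*

By (3) and (6), the value of $D_{\rm P}$ at sample size $1.162n$ is at most the value of $D_{\rm G}$ at sample size $n$. This is the cost of dropping the tail condition stated in the abstract. When $V(a)/V(a+D_{\rm G})=1/5$, there is asymptotically no cost.

**Remark.** We do not determine the constant on the boundary $D_{\rm G}\asymp M\ell^{1-1/s}$. For $s>2$, the proofs show that there $\mathcal R$ lies between $(1-o(1))D_{\rm G}$ and $(1+o(1))D_{\rm P}$. Unlike [14], we require identically distributed observations.

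## 7. Proofs

### 7.1. Proofs for Section 2

**Proof of Lemma 2.1.** For $r\ge0$, let $F_r(y):=(1+ry)h(y)$. Then
$$F_r'(y)=\int_0^1(1-t)\,\frac{r(1-t)-t}{(1-t+ty)^2}\,dt .$$
Differentiation gives $(yh(y))'>0$ and $\rho_{\rm P}(y)=-h'(y)/(yh(y))'$. Thus $F_r'(y)$ has the sign of $r-\rho_{\rm P}(y)$.

Put $t_0:=r/(1+r)$. Both $r(1-t)-t$ and the derivative in $y$ of $(1-t_0+t_0y)/(1-t+ty)$ have the sign of $t_0-t$. Hence $(1-t_0+t_0y)^2F_r'(y)$ is strictly increasing in $y$. Taking $r=\rho_{\rm P}(x)$, we see that $x$ minimizes $F_r$ and that $\rho_{\rm P}$ is strictly decreasing.

The limits of $\rho_{\rm P}$ at $0$ and $\infty$ are $\infty$ and $0$. So on $\{\rho_{\rm P}\le1\}$, the function $(1-\rho_{\rm P}(x))^2/(1/x+\rho_{\rm P}(x)^2)$ increases continuously and strictly from $0$ to $\infty$. The Poisson pair therefore exists, is unique, and is continuous in $\theta$. For $x=1$, equation (1) reads $1-\theta=2\rho/(1+\rho^2)$. This gives the Gaussian pair and the formula for $\Lambda_{\rm G}=2/(1+\rho^2)$.

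Let $\lambda(r):=\sup_y1/F_r(y)$ in the Poisson case and $\lambda(r):=1/F_r(1)$ in the Gaussian case. In both cases $4A_0=\lambda(\rho)$. For $0\le r<1$,
$$(1+x\rho^2)\Big(1+\frac{r\theta}{1-r}\Big)=1+rx+\frac{x(\rho-r)^2}{1-r}\ge1+rx .$$
Together with (2), this shows that for $\theta>0$,
$$\Lambda(\theta)=\min_{0\le r<1}\lambda(r)\Big(1+\frac{r\theta}{1-r}\Big),$$
with the minimum at $r=\rho$. So $u\Lambda(v/u)$ is a minimum of linear functions with nonnegative coefficients. Concavity and monotonicity follow, and extend to $v=0$ by continuity.

The same formula gives $(\log\Lambda)'(\theta)=\rho/(1-\rho+\rho\theta)$ almost everywhere, and this increases with $\rho$. By (1), the Poisson value of $\rho$ exceeds the Gaussian one exactly when $x>1$, that is, when $\theta>1/5$. This proves the last claim. □

**Proof of Lemma 2.2.** We have $4A_0=\lambda(\rho)\ge2/(1+\rho)\ge1$, and $4A_0\le\Lambda_{\rm P}(1)<2.4$ by (2). For a Poisson pair, $4A_0\ge\lambda(1)=\Lambda_{\rm P}(0)>1$.

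(i) Since $4AF_\rho(y)\ge1$ for all $y>0$,
$$(y-1)u-A(1+\rho y)u^2\le\frac{(y-1)^2}{4A(1+\rho y)}\le\psi(y).$$
For $y=\exp(u-\rho Au^2)$, this rearranges to $y\le1+u+Au^2$.

(ii) Here $A_0(1+\rho)=1/2$. Near zero, uniformly in the parameters,
$$\phi_A(u)-u+\rho Au^2=\big(A(1+\rho)-\tfrac12\big)u^2+O(|u|^3),$$
and the coefficient of $u^2$ is at least $\varepsilon$. Away from zero, use $|\phi_A(u)|\le c|u|$. This holds because $\phi_A'$ is uniformly bounded for $1/4+\varepsilon\le A\le1$. □

### 7.2. Proofs for Section 6

In each proof, $D$ is the remainder under consideration. We divide the losses, $a$, $M$ and $g_\pm$ by $D$, and replace $V(r)$ by $V(Dr)/D^2$. The selectors are unchanged, so we may assume that $D=1$.

Put $e_j:=\mathcal E_j-\mathcal E_*$, $U:=V(a+1)$ and $\theta:=V(a)/U$. By (6) and the assumptions on $V$,
$$U=\frac1{\ell\Lambda(\theta)}\le\frac1\ell,\qquad (1\wedge e)U\le V(a+e)\le(1\vee e)U\quad(e\ge0). \tag{8}$$
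Integrating (5) gives
$$P\Gamma1\{\Gamma>K\}\le\frac{s}{s-1}M^sK^{1-s}. \tag{9}$$
Bounds uniform over $\mathcal M$ are proved along an arbitrary sequence of problems. Constants $c$ and $O(\cdot)$ may depend on $\varepsilon$ and $s$.

#### 7.2.1. Preparatory lemmas

**Lemma 7.1.** *Consider the scores of a fixed list $I$, with best member $o$. Put*
$$y_j:=\sqrt{1+e_j},\qquad\omega:=\max_{i,j\in I}\frac{|\mu_{ji}-(e_j-e_i)|}{y_j+y_i}.$$
*Then:*

*(i) $\mathbf P(\omega>z/\sqrt{k\ell})\le N^{-1}(4/z)^b$ for $z\ge4$;*

*(ii) $T_o\le\omega(2y_o+\omega)$;*

*(iii) if $T_j\le T_o+\tau$ with $\tau\ge0$, then $y_j\le y_o+2\omega+\tau/2$.*

**Proof.** By (4) and (8), a block mean of $\gamma_j-\gamma_i$ has variance at most $(y_j+y_i)^2/(k\ell)$. The median can deviate only if more than half of the block means do. Chebyshev's inequality and a union bound give probability at most $N^22^bz^{-b}$. As $N^3\le2^b$, this proves (i).

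Since $e_j-e_i=y_j^2-y_i^2$,
$$(y_j+y_i)(y_j-y_i-\omega)\le\mu_{ji}\le(y_j+y_i)(y_j-y_i+\omega).$$
For $j=o$, the upper bound is negative unless $y_o\le y_i\le y_o+\omega$. This gives (ii).

For (iii), we may assume $y_j>y_o+\omega$. Then
$$(y_j+y_o)(y_j-y_o-\omega)\le T_j\le\omega(2y_o+\omega)+\tau,$$
and we divide by $y_j+y_o\ge2y_o+\omega\ge2$. □

**Lemma 7.2.** *In (7), suppose that $*\in S$. Put $X_t:=\log(w_{t+1,*}/w_{t*})$ and $\bar e_t:=\sum_jw_{tj}e_j$, and let $\mathbf E_t$ denote expectation over $Z_t$ given the past. Then $\sum_tX_t\le\log p$. In the situation of Lemma 2.2(i), for any function $\gamma$ (with $\gamma=\gamma_*$ almost surely if $\rho=1$),*
$$\mathbf E_tX_t\ge\eta\bar e_t-A\eta^2\Big[\sum_jw_{tj}P(\gamma_j-\gamma)^2+\frac\rho{1-\rho}P(\gamma_*-\gamma)^2\Big]. \tag{10}$$
*In the situation of Lemma 2.2(ii), the same holds after subtracting $c\,\mathbf E_t|u_{t*}|1\{|u_{t*}|>1/c\}$ on the right.*

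**Proof.** The sum telescopes, and $w_{1*}\ge1/p$. In case (i),
$$X_t=\phi_A(u_{t*})-\log\Big(1+A\sum_jw_{tj}u_{tj}^2\Big)\ge u_{t*}-A\Big[\rho u_{t*}^2+\sum_jw_{tj}u_{tj}^2\Big].$$
We have $\mathbf E_tu_{t*}=\eta\bar e_t$. To bound the bracket, add the pointwise relations
$$\sum_jw_{tj}(\gamma_j-\bar\gamma_t)^2=\sum_jw_{tj}(\gamma_j-\gamma)^2-(\bar\gamma_t-\gamma)^2,$$
$$\rho(\gamma_*-\bar\gamma_t)^2\le(\bar\gamma_t-\gamma)^2+\frac\rho{1-\rho}(\gamma_*-\gamma)^2 .$$
In case (ii), the extra term is carried along. □

The last lemma is the standard strong converse argument for multiple testing.

**Lemma 7.3.** *Let $P_1,\dots,P_p$ be absolutely continuous with respect to a law $Q$, and put $l_J:=\log(dP_J/dQ)$. Suppose that $P_Jl_J\le(1-\delta)\ell$ for a fixed $\delta>0$, and that $P_Jl_J^2=O(\ell)$, uniformly in $J$. Then, uniformly over selectors,*
$$\frac1p\sum_J\mathbf P_J(\tilde j=J)\to0 .$$

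**Proof.** By Chebyshev's inequality, $\sum_il_J(Z_i)\le(1-\delta/2)\log p$ with $\mathbf P_J$-probability $1-O(1/\log p)$. A change of measure gives
$$\mathbf P_J(\tilde j=J)\le O(1/\log p)+p^{1-\delta/2}\,\mathbf Q(\tilde j=J).$$
Now average over $J$. □

#### 7.2.2. Upper bounds

By (2) and (8), for all $e\ge0$,
$$A_0\Big[V(a+e)+\frac\rho{1-\rho}V(a)\Big]\le\frac{1\vee e}{4\ell}. \tag{11}$$

**Proof of Lemma 6.1.** Take $\gamma=\gamma_0$ in (10), average over $t$, and take expectations. Write $e:=\mathbf Ee_{\tilde j}$. Jensen's inequality for $V$, the bound (11) and $\eta=2\ell$ give
$$\ell\ge2\ell e-\ell(1\vee e).$$
Hence $e\le1$. □

**Proof of Theorem 6.1.** Take the pair for $\theta$ of the appropriate kind. Choose grid values $g\in[1,1+\varepsilon]$ and $A\in[A_0+\varepsilon,A_0+2\varepsilon]$. Then $A/A_0\le1+8\varepsilon$. Let $\omega_1$ and $\omega_3$ be the variables of Lemma 7.1 in steps 1 and 3.

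*Step 1.* Here $k\ell\to\varepsilon(\log2)/3$. By Lemma 7.1(i), $\omega_1\le9/\sqrt\varepsilon$ with probability tending to one. On this event, part (ii) gives $T_*\le100/\varepsilon$, so $*\in S_g$. Part (iii) gives $e_j\le c$ for all $j\in S_g$. For step 2, we condition on a first subsample in this event.

*Step 2.* Apply Lemma 7.2 with $\gamma=\gamma_0+\mathcal E_*$. For $j\in S_g$,
$$P(\gamma_j-\gamma)^2\le V(a+e_j)+c,\qquad P(\gamma_*-\gamma)^2\le V(a).$$
In particular, $\mathbf E_tu_{tj}^2=O(\ell)$. Since $|\phi_A(u)|\le c|u|$ and $\log^2(1+z)\le z$ for $z\ge0$, also $\mathbf E_tX_t^2=O(\ell)$. The martingale $\sum_t(X_t-\mathbf E_tX_t)$ thus has variance $O(\log p)$, and is $o_{\mathbf P}(\log p)$.

In the Gaussian case we must also bound the extra term of Lemma 7.2. We have $|u_{t*}|\le2\ell(\Gamma+c)$, so by (9) that term is $O(\ell\cdot M^s\ell^{s-1})=o(\ell)$.

Let $\bar e:=\sum_j\bar w_je_j$. Average (10) over the second subsample, which has at least $(1-2\varepsilon)n$ observations. Concavity of $V$ and (11) give
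$$\frac\ell{1-2\varepsilon}\ge\eta\bar e-(1+8\varepsilon)\,\eta^2\,\frac{1\vee\bar e}{4\ell}-o_{\mathbf P}(\ell).$$
With $\eta=2\ell/g$, this implies
$$\bar e\le\frac{1+8\varepsilon}2(1\vee\bar e)+\frac{1+\varepsilon}{2(1-2\varepsilon)}+o_{\mathbf P}(1).$$
Hence $\bar e\le1+13\varepsilon$ with probability tending to one. On this event, by Markov's inequality, each draw from $\bar w$ has $e_j\le1+14\varepsilon$ with probability at least $\varepsilon/2$. So the final list contains such an index with probability tending to one.

*Step 3.* The list is independent of the third subsample. Its length satisfies $N\to\infty$ and $\log N=o(\log p)$, so $k\ell\to\infty$ and $\omega_3=o_{\mathbf P}(1)$. Lemma 7.1(iii) with $\tau=0$ now gives
$$\mathbf P(e_{\tilde j}>1+15\varepsilon)\to0 .$$

Finally, the list always contains $j_1$. Two applications of Lemma 7.1(iii) give $y_{\tilde j}\le1+2\omega_1+2\omega_3$ on the whole sample space. By part (i), $\|e_{\tilde j}\|_{2m}=O(1)$. The Cauchy–Schwarz inequality completes the proof. □

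#### 7.2.3. Main proof

**Proof of Theorem 6.2.** The upper bounds on $\mathcal R$ follow from Theorem 6.1, on taking $g_-=g_+=D$ and letting $\varepsilon\downarrow0$. It remains to bound $\mathcal R$ from below and to analyse ERM.

*A family of distributions.* Let $Z=(\xi,B_1,\dots,B_p)$, where $\xi$ is Bernoulli($\pi$). If $\xi=0$, all $B_j$ vanish. Given $\xi=1$, they are independent Bernoulli variables. Under $Q$ they all have parameter $q$. Under $P_J$, the parameter of $B_J$ is changed to $qx$. Fix a small $\varepsilon>0$ and impose
$$\nu:=\pi q=(1-\varepsilon)\ell/\psi(x). \tag{12}$$
We take $q$ to be a small constant, and solve (12) in one of two ways.

- For heavy tails, $x$ stays in a compact subset of $(0,\infty)\setminus\{1\}$. Then (12) determines $\pi\asymp\ell$.
- For light tails, $\pi=1$. Then (12) determines $x>1$, with $x\to1$.

Using $\psi(y)\le(y-1)^2$, we get
$$P_Jl_J=\pi\Big[q\psi(x)+(1-q)\psi\Big(\frac{1-qx}{1-q}\Big)\Big]\le\nu\psi(x)\Big[1+\frac q{(1-q)h(x)}\Big].$$
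For small enough $q$, this is at most $(1-\varepsilon/2)\ell$. Moreover, $P_Jl_J^2=O(\nu(x-1)^2)=O(\ell)$. So Lemma 7.3 applies.

The losses below involve a number $L$ with $L^2\nu=O(1/\ell)$, and satisfy $\Gamma\le|L|(\xi+O(\nu))$. Thus $(P_J\Gamma^s)^{1/s}$ is $O(\ell^{1/s-1})$ in the heavy case and $O(\ell^{-1/2})$ in the light case. By Definition 3.3 it is $o(M)$ in both, so (5) holds for large $n$.

*Lower bound for all selectors.* Take $D=D_{\rm P}$ for heavy tails and $D=D_{\rm G}$ for light tails. Let $(x_\theta,\rho)$ be the corresponding pair for $\theta$.

In the heavy case, $x_\theta\in[0.2,2.6]$, and we choose $x$ with $|x-x_\theta|\le\zeta\le|x-1|$ for a small constant $\zeta>0$. In the light case, $x\to1=x_\theta$. In both cases we may therefore assume
$$h(x)\le(1+\varepsilon)h(x_\theta),\qquad xh(x)\le(1+\varepsilon)x_\theta h(x_\theta). \tag{13}$$

Put $g:=1-2\varepsilon$ and $L:=g/(\nu(1-x))$. Let $\mathbf\Gamma$ consist of the functions
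$$\gamma_j:=LB_j,\qquad\gamma_0^{(j)}:=\rho LB_j+(1-\rho)L\nu x-a,\qquad j=1,\dots,p .$$
For $j\ne J$,
$$P_J(\gamma_J-\gamma_0^{(J)})=a,\qquad P_J(\gamma_j-\gamma_0^{(J)})=a+g,\qquad P_J(\gamma_0^{(j)}-\gamma_0^{(J)})=\rho g .$$
So under $P_J$, the function $\gamma_0:=\gamma_0^{(J)}$ is a target and $J$ is the best index.

By (12), $L^2\nu=g^2h(x)/((1-\varepsilon)\ell)$. Also $g(1+\varepsilon)\le1-\varepsilon$. Hence (13), (1) and (8) give
$$\sigma^2(\gamma_j-\gamma_0)\le L^2P_J(B_j-\rho B_J)^2\le L^2\nu(1+x\rho^2)\le gU\le V(a+g),\qquad j\ne J,$$
$$\sigma^2(\gamma_J-\gamma_0)\le L^2\nu x(1-\rho)^2\le g\theta U\le V(a).$$
All $p$ problems thus belong to $\mathcal M$, and they share the same candidates. Every wrong choice costs $g$, so Lemma 7.3 gives $\liminf\mathcal R\ge1-2\varepsilon$. Now let $\varepsilon\downarrow0$.

*Lower bounds for ERM.* Take $D=D_{\rm E}$, so that $U=1/(2\ell)$, and let $x>1$. Apply Lemma 7.3 to the selector that maximizes $P_nB_j$, breaking ties at random. By symmetry, with $\mathbf P_1$-probability tending to one,
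$$\max_{j\ne1}P_nB_j\ge P_nB_1=\nu+(1+o_{\mathbf P}(1))\,\nu(x-1).$$
The equality follows from Chebyshev's inequality, since $n\nu(x-1)^2\asymp\log p$.

Work under $P_1$. For a constant $g>0$, define $L>0$ by $L^2\nu=(1\wedge g)U$, and put
$$\gamma_0:=-a,\qquad\gamma_1:=0,\qquad\gamma_j:=g-L(B_j-\nu)\quad(j\ge2).$$
By (8), this problem belongs to $\mathcal M$. By (12),
$$\big(L\nu(x-1)\big)^2=\frac{(1\wedge g)(1-\varepsilon)}{2h(x)} .$$
If the limit of this quantity exceeds $g^2$, then ERM makes a wrong choice, at cost $g$, with probability tending to one.

In the light case $2h(x)\to1$, so $g=1-2\varepsilon$ qualifies. In the heavy case every constant $g$ qualifies for a large fixed $x$, because $h(x)\to0$ as $x\to\infty$. This proves both lower bounds.

*Upper bound for ERM under light tails.* Again take $D=D_{\rm E}$. Put $K:=\varepsilon/\ell$, let $\chi$ be $\gamma_*^c-\gamma_0^c$ clipped to $[-K,K]$, and set
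$$H_j:=(\gamma_j^c-\gamma_*^c+\chi)\,1\{\Gamma\le K\}.$$
Clipping does not increase the distance to any point of $[-K,K]$. Hence $|H_j|\le|\gamma_j^c-\gamma_0^c|\wedge2K$, and $PH_j^2\le(1\vee e_j)/(2\ell)$.

For the index $\hat j$ chosen by ERM,
$$e_{\hat j}\le(P-P_n)(\gamma_{\hat j}-\gamma_*)\le Y\sqrt{1\vee e_{\hat j}}+R,$$
where
$$Y:=1\vee\max_j\frac{(P-P_n)H_j}{\sqrt{1\vee e_j}},\qquad R:=|(P_n-P)H_*|+(P_n+P)\Gamma1\{\Gamma>K\}.$$
It follows that $e_{\hat j}\le Y^2+2R$. By (9) and $PH_*^2/n\le1/(2\log p)$, we have $\mathbf ER\to0$.

Bernstein's inequality [3, Section 2.8] states that if $|H^c|\le4K$, then
$$(P-P_n)H\le\sigma(H)\sqrt{2t/n}+4Kt/(3n)$$
with probability at least $1-e^{-t}$. With $t=z\log p$ and a union bound, this gives $\mathbf P(Y>(1+2\varepsilon)z)\le p^{1-z}$ for all $z\ge1$. Thus $\mathbf EY^2\le(1+2\varepsilon)^2+o(1)$, and we let $\varepsilon\downarrow0$. □

### 7.3. Proofs for Sections 4 and 5

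We return to the original scale.

**Proof for Example 4.1.** Condition (4) holds with $V(r)=(4+\sqrt\ell)r$. As $\Gamma\le4\ell^{1/4}|W|+2\sqrt\ell$, condition (5) holds with $s=5$ and $M=O(\ell^{1/4})$. Then $M\ell^{4/5}=o(\ell)=o(D_{\rm G})$, so Theorem 6.1 gives the upper bound.

For the lower bound, let $X$ be uniform on $\{-1,1\}^p$, and put $\tau:=\sqrt{2(1-\varepsilon)\ell}$. Take $f_j(X)=(\sqrt a+\tau)X_j$. Let $f_0(X)=\tau X_J$ under $P_J$, and $f_0=0$ under $Q$. Then $\mathcal E_J=a$, and a wrong choice costs $2\tau\sqrt a+2\tau^2$. The log-likelihood ratio has mean $\tau^2/2$ and variance $\tau^2$, so Lemma 7.3 applies. Let $\varepsilon\downarrow0$. □

**Proof for Example 5.1.** Condition (4) holds with $V(r)=C^2r^{1/\kappa}$. As $\Gamma\le2$, we may take $M=2$ and $s$ arbitrarily large. Theorem 6.1 gives the upper bound.

For the lower bound, put $g:=(1-\varepsilon)D_{\rm G}$ and $\beta:=g/V(g)$. Both $\beta$ and $V(g)$ tend to zero. With probability $2V(g)$, let $X$ be uniform on $\{0,1\}^p$, with $f_j(X)=X_j$ and $P_J(Y=X_J\mid X)=(1+\beta)/2$. Otherwise, let $X$ be an extra point at which $Y$ and all $f_j$ vanish.

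Then $f_J$ is the Bayes rule. For $j\ne J$, we have $P_J(f_j\ne f_J)=V(g)$ and $\mathcal E_j=g$. Let $Q$ be the same law with $\beta$ replaced by $0$. Then
$$P_Jl_J\sim V(g)\beta^2=g^2/V(g)\le(1-\varepsilon)\ell,\qquad P_Jl_J^2=O(\ell).$$
Apply Lemma 7.3 and let $\varepsilon\downarrow0$. □
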